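# Two-level value functions with weakly convex data under almost every Tikhonov perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimistic and pessimistic two-level value functions of a bilevel program after adding $\frac\tau2|y|^2-\langle b,y\rangle$ to the follower's cost. The follower's problem may be nonconvex and nonsmooth, and its constraints may depend on the leader's variable. We assume Lipschitz and weakly convex lower-level data, a compact range for the follower's decisions, and an error bound of Mangasarian–Fromovitz type for the constraints. For almost every $(b,\tau)$ and every $C^1$ upper-level objective, the two value functions are, at every point, the lower and upper envelopes of one special function of bounded variation. We compute its derivative exactly in terms of lower-level multipliers. This gives a necessary optimality condition for both problems without calmness, inner semicontinuity or second-order assumptions on the follower's solutions. For almost every $(b,\tau)$, every pessimistic local solution is also an optimistic one. Examples show that the derivative formula can fail without the quadratic term, without weak convexity, or without the error bound.

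**Keywords.** optimistic and pessimistic bilevel programming, two-level value functions, sensitivity analysis, bounded variation, optimality conditions

**AMS subject classifications.** 26B30, 49J52, 90C26, 90C31, 91A65

## 1. Introduction

In a bilevel program, a leader chooses $x\in X\subseteq\mathbb R^n$ and a follower answers with a point of
$$S(x):=\operatorname*{arg\,min}_y\{f(x,y)\mid y\in K(x)\}\subseteq\mathbb R^m. \tag{1.1}$$
Given the leader's cost $F$, the optimistic problem $(P_o)$ and the pessimistic problem $(P_p)$ minimize over $X$ the *two-level value functions*
$$\varphi_o(x):=\min_{y\in S(x)}F(x,y)\qquad\text{and}\qquad \varphi_p(x):=\max_{y\in S(x)}F(x,y), \tag{1.2}$$
respectively.

Zemkoho [22] and Dempe, Mordukhovich and Zemkoho [5, 6, 7] derive optimality conditions for these problems from upper estimates of the subdifferentials of $\varphi_o$ and $\varphi_p$. They assume calmness of the constraint that expresses lower-level optimality, together with a coderivative condition, and these hypotheses make the value functions Lipschitz continuous. But the follower's response can jump in a way that survives perturbation, as Mirrlees [15] observed. Without hypotheses on $S$ no sensitivity theory is possible: every proper lower semicontinuous function with closed domain is $\varphi_o$ for some $C^\infty$ data [4, Theorem 1.1].

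We therefore ask what $\varphi_o$ and $\varphi_p$ look like after an arbitrarily small perturbation of the follower's cost. For $\theta=(b,\tau)\in\mathbb R^m\times\mathbb R$, put
$$f_\theta(x,y):=f(x,y)+\tfrac\tau2|y|^2-\langle b,y\rangle , \tag{1.3}$$
and let $S_\theta,\varphi_o^\theta,\varphi_p^\theta$ be the resulting objects. A small $\tau$ does not make the follower's problem convex. Our main results use two assumptions on the data.

**(A1)** The set $\Omega\subset\mathbb R^n$ is open, bounded and convex, the set $Y\subset\mathbb R^m$ is nonempty, compact and convex, and $K(x)=\{y\in Y\mid g(x,y)\le0\}$. The functions $f,g:\Omega\times Y\to\mathbb R$ are Lipschitz and *weakly convex*, that is, convex in $(x,y)$ after adding a multiple of $|x|^2+|y|^2$.

**(A2)** There is $\kappa>0$ with $\operatorname{dist}(y,K(x))\le\kappa\, g_+(x,y)$ on $\Omega\times Y$, where $g_+:=\max\{g,0\}$.

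Assumption (A1) covers $C^2$ functions, their finite maxima, and Lipschitz fully convex functions. It also covers operator constraints $\Psi(x,y)\in C$ with $\Psi\in C^2$ and $C$ closed and convex, through $g=\operatorname{dist}(\Psi,C)$. Assumption (A2) concerns only the feasible set. For $C^2$ constraints with $\emptyset\ne K(x)\subset\operatorname{int}Y$ on $\overline\Omega$, it follows by compactness from the Mangasarian–Fromovitz or Robinson condition in $y$ at all feasible points [17].

Under (A1) and (A2), for almost every $\theta$ and all $F\in C^1$, we prove that $\varphi^\theta_o$ and $\varphi^\theta_p$ are the lower and upper envelopes of one function, whose distributional derivative is
$$\Big(\nabla_xF+\lim_{r\to\infty}r(\lambda_r-\lambda)\Big)\mathcal L^n+\big(F(x,y^+)-F(x,y^-)\big)\frac{\lambda^--\lambda^+}{|\lambda^--\lambda^+|}\,\mathcal H^{n-1}\llcorner T_\theta . \tag{1.4}$$
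Here $T_\theta$ is the set where the follower has more than one best response. At $\mathcal H^{n-1}$-almost every point of $T_\theta$ there are exactly two, $y^+$ and $y^-$. The vectors $\lambda,\lambda_r,\lambda^\pm$ are lower-level multipliers, defined in Section 3. Thus the leader's objective varies in only two ways: continuously, at the rate given by the first term, and by switches between two best responses.

Several earlier results are related.

- Molodtsov [16] compares the optimistic and pessimistic values by adding a multiple of $F$ to $f$. Generic well-posedness of sup-inf problems in the sense of Baire is studied in [9, 11], and generic uniqueness of the leader's payoff in bimatrix games is proved in [19]. Our perturbation has $m+1$ parameters, and its exceptional set does not depend on $F$.
- Jongen and Shikhman [10] describe the graph of $S$ for generic smooth data when $n=1$.
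- The first term of (1.4) is a limit of penalty directions of the kind used in [12, 20]. Those papers obtain derivative information from lower-level error bounds or from Lipschitz continuity of the two-level value function.
- Our exclusion of a Cantor part adapts an idea from the regularity theory of Hamilton–Jacobi equations [1, 3]: a given point can become degenerate at only one time. In our setting that theory describes dependence on $b$ for fixed $x$. We need dependence on $x$, which enters both the cost and the constraints.

To our knowledge, even bounded variation of the response was not known under (A1) and (A2).

Section 2 collects the tools. Section 3 determines the structure of $S_\theta$. Section 4 treats $(P_o)$ and $(P_p)$ and gives the counterexamples.

## 2. Tools from variational analysis and measure theory

We write $\widehat\partial$ for the Fréchet subdifferential, $\partial$ for the convex subdifferential, and $\iota_C$ for the indicator function of $C$. The Clarke normal cone is $\overline N_X$; its polar is contained in the contingent cone of $X$ [18, Chapter 6]. Lebesgue and Hausdorff measures are $\mathcal L^n$ and $\mathcal H^k$. Matrices carry the Frobenius norm. A ball is *rational* if its center and radius are rational.

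We use four standard facts.

**(T1)** If $v\in BV_{\rm loc}(\Omega;\mathbb R^m)$, then
$$Dv=\nabla v\,\mathcal L^n+(v^+-v^-)\otimes\nu\,\mathcal H^{n-1}\llcorner J_v+D^cv .$$
Here $\nabla v$ is the approximate differential, and $J_v$ is the jump set, with normal $\nu$ and traces $v^\pm$. The Cantor part $D^cv$ is singular with respect to $\mathcal L^n$ and vanishes on sets that are $\sigma$-finite for $\mathcal H^{n-1}$. One writes $v\in SBV_{\rm loc}$ if $D^cv=0$. If $v\in SBV_{\rm loc}$ is bounded and $F\in C^1$, then $F(\cdot,v)\in SBV_{\rm loc}$. Its gradient is given by the usual chain rule, and its jump part is $(F(x,v^+)-F(x,v^-))\nu\,\mathcal H^{n-1}\llcorner J_v$. See [2, Theorem 3.83, Proposition 3.92, Theorem 3.96].

**(T2)** Let $v(x,p)$ be bounded and measurable on a product of open sets, and let $D_xv$ be a Radon measure. Then $v(\cdot,p)\in BV_{\rm loc}$ for almost every $p$, and $D_xv=\int Dv(\cdot,p)\,dp$. This follows by mollifying in $x$ and applying Fatou's lemma and Fubini's theorem.

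**(T3)** For a Lipschitz map $v$ from an open subset of $\mathbb R^{n+m}$ to $\mathbb R^{m+1}$, with Jacobian $Jv$, and a measurable set $E$, the coarea formula reads $\int\mathcal H^{n-1}(E\cap v^{-1}(p))\,dp=\int_EJv$ [8, Section 3.4].

**(T4)** Let $\mathcal M$ be a monotone mapping with nonempty values on an open subset of a Euclidean space. At almost every point $w$ of this set, $\mathcal M(w)$ is a singleton, and there is a matrix $A$ such that every element of $\mathcal M(w')$ equals $\mathcal M(w)+A(w'-w)+o(|w'-w|)$. This is Mignot's theorem [14, Théorème 1.3].

## 3. The follower's solution mapping

The first result is elementary and needs no regularity in $x$. It uses only the following assumption.

**(A0)** For each $x\in X$, the set $K(x)$ is a nonempty closed subset of a fixed compact set $Y$, and $f(x,\cdot)$ is real-valued and lower semicontinuous on $K(x)$.

**Theorem 3.1 (every best response can be approximately enforced).** *Let $X\subseteq\mathbb R^n$ be arbitrary and assume* (A0). *For all $\theta$ outside a countable union of Lipschitz hypersurfaces, the following holds. Whenever $x\in X$ and $y\in S_\theta(x)$, there are $x_k\in X$ with $x_k\to x$ and $\sup\{|y'-y|\mid y'\in S_\theta(x_k)\}\to0$.*

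*Proof.* Fix rational open balls $U\subset\mathbb R^n$ and $B(c,r)\subset\mathbb R^m$, and put
$$\begin{aligned}E&:=\{\theta\mid S_\theta(x)\cap B(c,r)\ne\emptyset\text{ for some }x\in U\cap X\},\\ E'&:=\{\theta\mid S_\theta(x)\subset B(c,3r)\text{ for some }x\in U\cap X\}.\end{aligned}$$
Consider the open cone $\mathcal C:=\{s(c',1)\mid s>0,\ c'\in B(c,r)\}$. Let $\theta\in E$, with witnesses $x$ and $y\in S_\theta(x)\cap B(c,r)$, and let $\theta'=\theta+s(c',1)\in\theta+\mathcal C$. Up to a constant, $f_{\theta'}=f_\theta+\frac s2|\cdot-c'|^2$. Hence every $y'\in S_{\theta'}(x)$ satisfies $|y'-c'|\le|y-c'|<2r$.

This proves $E+\mathcal C\subseteq E'$. So no two points of $E\setminus E'$ differ by an element of $\mathcal C$, and $E\setminus E'$ lies in a Lipschitz graph. Discard these countably many graphs, and let the two balls shrink to $x$ and $y$. □

For the rest of the section we assume (A1) and (A2). For $y\in S_\theta(x)$, the set of *multipliers* is
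$$\Lambda_\theta(x,y):=\{\lambda\in\mathbb R^n\mid(\lambda,0)\in\widehat\partial(f_\theta+\iota_{\operatorname{gph}K})(x,y)\}.$$
We shall see that it is nonempty. For smooth constraints $g_i\le0$ satisfying the Mangasarian–Fromovitz condition, with $y\in\operatorname{int}Y$, it consists of the vectors $\nabla_xf+\sum_i\gamma_i\nabla_xg_i$, where $\gamma$ is a Karush–Kuhn–Tucker multiplier.

We call $x$ a *regular point* if $S_\theta(x)=\{y(x)\}$, $\Lambda_\theta(x,y(x))=\{\lambda\}$, and there is a matrix $\nabla y(x)$ with
$$\sup_{y'\in S_\theta(x')}|y'-y(x)-\nabla y(x)(x'-x)|=o(|x'-x|), \tag{3.1}$$
$$\nabla y(x)^\top c=\lim_{r\to\infty}r(\lambda_r-\lambda)\quad\text{for all }c\in\mathbb R^m. \tag{3.2}$$
In (3.2), $\lambda_r$ is any multiplier at any best response to $x$ for the cost $f_\theta+r^{-1}\langle c,\cdot\rangle$.

We call $x$ a *switching point* if $S_\theta(x)$ consists of two points $y^\pm$, and there are distinct $\lambda^\pm\in\Lambda_\theta(x,y^\pm)$ with the following property. Put
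$$\nu:=\frac{\lambda^--\lambda^+}{|\lambda^--\lambda^+|}.$$
Then, for each $\varepsilon>0$, the set $S_\theta(x')$ shrinks to $y^\pm$ as $x'\to x$ subject to $\pm\langle\nu,x'-x\rangle>\varepsilon|x'-x|$.

**Theorem 3.2 (structure of the follower's response).** *Assume* (A1) *and* (A2). *For almost every $\theta\in\mathbb R^{m+1}$, the following assertions hold.*

(i) *Almost every $x\in\Omega$ is a regular point.*

(ii) *The set $T_\theta$ of points at which $S_\theta$ is not single-valued is $\sigma$-finite for $\mathcal H^{n-1}$, and $\mathcal H^{n-1}$-almost every point of $T_\theta$ is a switching point.*

(iii) *The almost everywhere unique response $y(\cdot)$ belongs to $SBV_{\rm loc}(\Omega;\mathbb R^m)$, and*
$$Dy=\nabla y\,\mathcal L^n+(y^+-y^-)\otimes\nu\,\mathcal H^{n-1}\llcorner T_\theta .$$

The proof consists of a reduction and five lemmas.

*Reduction.* It suffices to treat $|\theta|<R$ for fixed $R$. Let $L_R$ be a common Lipschitz constant of the corresponding functions $f_\theta$. Choose $\rho>\kappa L_R$, and then $M>R$ so large that
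$$h:=f+\rho g_++\tfrac M2(|x|^2+|y|^2)$$
is convex on $\Omega\times Y$. Set $h=+\infty$ elsewhere. If $y\in Y$ and $y''$ is a nearest point of $K(x)$, then (A2) gives
$$f_\theta(x,y)+\rho g_+(x,y)\ge f_\theta(x,y''), \tag{3.3}$$
with strict inequality when $y\notin K(x)$. Thus, with $t:=M-\tau>0$, the set $S_\theta(x)$ is the solution set $S(x,b,t)$ of
$$V(x,b,t):=\min_{y\in Y}\{h(x,y)-\tfrac t2|y|^2-\langle b,y\rangle\}. \tag{3.4}$$

For $y\in S_\theta(x)$ we also have
$$\lambda\in\Lambda_\theta(x,y)\iff(\lambda+Mx,\,b+ty)\in\partial h(x,y). \tag{3.5}$$
Indeed, the right side says that $(\lambda,0)$ is a Fréchet subgradient of $f_\theta+\rho g_++\iota_{\Omega\times Y}$. This function lies below $f_\theta+\iota_{\operatorname{gph}K}$ and agrees with it at $(x,y)$, which proves one implication. For the other, apply (3.3) at points $(x',y')$ near $(x,y)$. The displacement $|y''-y'|\le\kappa g_+(x',y')$ is $O(|x'-x|+|y'-y|)$.

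The shift $Mx$ cancels in differences of multipliers at the same $x$, so we suppress it. It remains to prove the theorem for problem (3.4) and almost every $(b,t)$ with $t>0$.

The function $V$ is locally Lipschitz, and $S$ is upper semicontinuous. Moreover, $-V$ is convex in $b$, with subdifferential $\operatorname{co}S(x,b,t)$. Introduce the convex problem
$$\psi(x,q):=\min_{y\in Y}\{h(x,y)-\langle q,y\rangle\}.$$
Its value is convex in $x$ and concave in $q$. Since $|q-b-ty|^2\ge0$ for all $y$,
$$V(x,b,t)\le\psi(x,q)+\frac{|q-b|^2}{2t}. \tag{3.6}$$
If $y\in S(x,b,t)$ and $q=b+ty$, then equality holds in (3.6), and $y$ attains the minimum defining $\psi(x,q)$. In that case the multipliers form the nonempty set $\partial_x\psi(x,q)$.

Write $p=(b,t)$, and let $T$ be the Borel set of all $(x,p)$ at which $S(x,p)$ is not a singleton. The first lemma is in the spirit of Zajíček's description [21] of the singular set of a convex function.

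**Lemma 3.3 (ties).** *Assertion* (ii) *of Theorem 3.2 holds for almost every $p$.*

*Proof.* Put $\hat y:=(y,\frac12|y|^2)$, and let $p$ range over $\mathbb R^{m+1}$. For a rational closed ball $B$ meeting $Y$, define the Lipschitz function
$$V_B(x,p):=\min_{y\in Y\cap B}\{h(x,y)-\langle p,\hat y\rangle\}.$$

Let $k\in\{2,3\}$, and suppose that $S(\bar x,\bar p)$ contains distinct points $y_1,\dots,y_k$. Their lifts $\hat y_i$ lie on a paraboloid, so they are affinely independent. Let $E$ be the span of the vectors $\hat y_i-\hat y_k$. Choose small disjoint rational balls $B_i$ with $y_i\in\operatorname{int}B_i$.

The Lipschitz constant of $V_{B_i}(x,\cdot)+\langle\cdot,\hat y_i\rangle$ tends to zero with the radius of $B_i$, uniformly in $x$. For small balls, the map $\Xi:=(V_{B_i}-V_{B_k})_{i<k}$ therefore satisfies
$$|\Xi(x,p+e)-\Xi(x,p)|\ge c|e|\quad\text{for all }x,\ p\text{ and }e\in E, \tag{3.7}$$
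with some $c>0$. The zero set of $\Xi$ contains $(\bar x,\bar p)$, and by (3.7) it lies in a Lipschitz graph of codimension $k-1$.

There are only countably many tuples of balls. For each tuple that occurs, fix one subspace $E$ satisfying (3.7). The case $k=3$ shows that the set $T_3$ of points with at least three best responses is $\mathcal H^{n+m}$-null. The case $k=2$ covers $T$ by countably many sets
$$\Sigma=\{V_{B_1}=V_{B_2}\}=\{(x,\,p'+\sigma(x,p')e)\mid x\in\Omega,\ p'\perp e\},$$
where $e$ is a unit vector and $\sigma$ is Lipschitz.

Fix one such $\Sigma$, and let $W(x,p')$ be the common value of $V_{B_1}$ and $V_{B_2}$ on it. Let $N$ be the null set of pairs $(x,p')$ at which $\sigma$ or $W$ is not differentiable, or whose point on $\Sigma$ belongs to $T_3$. The map $(x,p')\mapsto p'+\sigma(x,p')e$ has Jacobian $|\nabla_x\sigma|$. By (T3), for almost every $p$ the slice $\Sigma_p$ is $\sigma$-finite for $\mathcal H^{n-1}$, and $\mathcal H^{n-1}$-almost all of its points correspond to pairs outside $N$ with $\nabla_x\sigma\neq0$. We take $p$ with this property for every $\Sigma$.

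For $\mathcal H^{n-1}$-almost every $\bar x$ in the slice of $T$, we then have $S(\bar x,p)=\{y_1,y_2\}$, and the preceding conclusions hold for a pair of balls with $y_i\in\operatorname{int}B_i$. The point $y_i$ is the only minimizer in $B_i$, so minimizers in $B_i$ for nearby parameters are close to $y_i$. Integrating along $e$ gives, near the point under consideration,
$$V_{B_i}(x,p'+se)=W(x,p')-\big(\langle\hat y_i,e\rangle+o(1)\big)\big(s-\sigma(x,p')\big).$$
Thus $V_{B_i}$ is differentiable there, and
$$\lambda_i:=\nabla_xV_{B_i}=\nabla_xW+\langle\hat y_i,e\rangle\nabla_x\sigma .$$
By (3.7), $\langle\hat y_1-\hat y_2,e\rangle\ne0$, and hence $\lambda_1\ne\lambda_2$.

Near $(\bar x,y_i)$ we have $h(x,y)-\langle p,\hat y\rangle\ge V_{B_i}(x,p)$, with equality at $(\bar x,y_i)$. Therefore $\lambda_i$ is a multiplier. Finally, $S(x,p)\subset B_1\cup B_2$ for $x$ near $\bar x$, and
$$V_{B_1}(x,p)-V_{B_2}(x,p)=\langle\lambda_1-\lambda_2,x-\bar x\rangle+o(|x-\bar x|).$$
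The sign of this difference decides which ball contains $S(x,p)$. So $\bar x$ is a switching point, with $y^+=y_1$ and $y^-=y_2$. □

Next we estimate the mixed derivative of $\psi$. Joint convexity of $h$ is essential here.

**Lemma 3.4 (the convex problem).** *The distributional derivative $D_q\nabla_x\psi$ belongs to $L^2_{\rm loc}(\Omega\times\mathbb R^m)$.*

*Proof.* Freeze all coordinates of $x$ but one. By Fubini's theorem, it suffices to prove an $L^2$ bound for $\Omega=(\alpha,\beta)$ that depends only on $Y$, on the Lipschitz constant $L$ of $h$, and on a bound for $|q|$. Extend $h$ continuously to the endpoints and put
$$u(\lambda,q):=\max_{x\in[\alpha,\beta],\,y\in Y}\{\lambda x+\langle q,y\rangle-h(x,y)\}.$$
This function is convex. Its slope in $\lambda$ is $\beta$ for $\lambda>L$ and $\alpha$ for $\lambda<-L$, and $\psi(x,q)=\max_\lambda\{\lambda x-u(\lambda,q)\}$.

For $0<\varepsilon\le1$, let $u_\varepsilon$ be the mollification of $u$ at scale $\varepsilon$, plus $\frac\varepsilon2(\lambda^2+|q|^2)$. Put
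$$\psi_\varepsilon(x,q):=\max_\lambda\{\lambda x-u_\varepsilon(\lambda,q)\}.$$
For $x\in(\alpha,\beta)$, the maximizer solves $\partial_\lambda u_\varepsilon=x$ and satisfies $|\lambda|\le L+1$. Hence $\psi_\varepsilon\to\psi$ locally uniformly. Implicit differentiation gives
$$\partial_x\nabla_q\psi_\varepsilon=-\frac{\partial_\lambda\nabla_qu_\varepsilon}{\partial_\lambda^2u_\varepsilon}.$$
The Hessian of $u_\varepsilon$ is positive definite, so $|\partial_\lambda\nabla_qu_\varepsilon|^2\le\partial_\lambda^2u_\varepsilon\,\Delta_qu_\varepsilon$. Changing variables from $x$ to $\lambda$, we obtain for every $r>0$
$$\int_{|q|<r}\int_\alpha^\beta|\partial_x\nabla_q\psi_\varepsilon|^2\,dx\,dq\le\int_{-L-1}^{L+1}\int_{|q|<r}\Delta_qu_\varepsilon\,dq\,d\lambda .$$
We have $|\nabla_qu_\varepsilon|\le\max_Y|y|+r$ on $|q|=r$. The divergence theorem thus bounds the right side independently of $\varepsilon$, and weak compactness in $L^2$ finishes the proof. □

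To transfer this estimate to the nonconvex problem, we use that the map $b\mapsto q=b+ty$ expands distances.

**Lemma 3.5 (composition with an expanding map).** *Let $w:\mathbb R^m\to\mathbb R$ be convex and Lipschitz, and let $t>0$. Put $Q:=I+t\partial w$ and $\pi:=Q^{-1}$. If $\ell\in W^{1,1}_{\rm loc}(\mathbb R^m;\mathbb R^n)$, then $\ell\circ Q$ is defined almost everywhere and is locally integrable. For every $\zeta\in C_c^1(\mathbb R^m;\mathbb R^{n\times m})$,*
$$\Big|\int\langle\ell\circ Q,\operatorname{div}\zeta\rangle\,db\Big|\le\int|\zeta(\pi(q))|\,|D\ell(q)|\,dq . \tag{3.8}$$

*Proof.* The proximal mapping $\pi$ is nonexpansive and moves points by a bounded amount, and $Q$ is single-valued almost everywhere. Since $\pi$ does not increase Lebesgue measure, the image of $\mathcal L^m$ under $Q$ is at most $\mathcal L^m$. Thus $\ell\mapsto\ell\circ Q$ is well defined and continuous on $L^1_{\rm loc}$, and we may assume that $\ell$ is smooth.

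Suppose first that $w$ is smooth. Then $DQ$ is symmetric with all eigenvalues at least one, so its largest eigenvalue is at most $\det DQ$. Consequently
$$|D(\ell\circ Q)|\le(|D\ell|\circ Q)\det DQ,$$
and (3.8) follows by integration by parts and a change of variables.

For general $w$, mollify. The corresponding maps $Q$ converge almost everywhere and locally boundedly, and the maps $\pi$ converge locally uniformly. So (3.8) passes to the limit. □

We apply this with $w=-V(x,\cdot,t)$, and write $Q_{x,t}$ and $\pi_{x,t}$ for the resulting maps. The point $\pi_{x,t}(q)$ depends continuously on $(x,t,q)$.

Let $\omega(x,q)\in[0,\infty]$ be the supremum of all $s\ge0$ for which some $y\in Y$ satisfies
$$h(x,y')\ge h(x,y)+\langle q,y'-y\rangle+\tfrac s2|y'-y|^2\quad\text{for all }y'\in Y. \tag{3.9}$$
The function $\omega$ is upper semicontinuous. When $s>0$, the point $y$ is the unique minimizer defining $\psi(x,q)$, so it does not depend on $s$. Expanding the square shows that
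$$\text{(3.9) holds with }s=t\iff y\in S(x,q-ty,t). \tag{3.10}$$
For fixed $x$, the level sets of $\omega(x,\cdot)$ are disjoint. Hence
$$\mathcal L^m(\{q\mid\omega(x,q)=t\})=0\quad\text{for all but countably many }t. \tag{3.11}$$

**Lemma 3.6 (the derivative of the response as a measure).** *Let $y(x,b,t)$ be a Borel selection of $S$. Then $D_xy$ is a Radon measure on $\Omega\times\mathbb R^m\times(0,\infty)$. Its restriction to the complement of $T$ is absolutely continuous with respect to Lebesgue measure.*

*Proof.* By Lemma 3.4, for almost every $x$ the function $\ell_x:=\nabla_x\psi(x,\cdot)$ is defined almost everywhere and belongs to $W^{1,2}_{\rm loc}$.

Since $\pi_{x,t}$ maps null sets to null sets, almost every $(x,b,t)$ has the following properties: the response $y$ is unique, $V(\cdot,b,t)$ is differentiable at $x$, and $\psi(\cdot,q)$ is differentiable at $x$ for $q=b+ty$. At such a point, (3.6) holds with equality at $x$ and as an inequality nearby. Therefore
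$$\nabla_xV(x,b,t)=\ell_x(Q_{x,t}(b)),\qquad\nabla_bV(x,b,t)=-y(x,b,t)$$
almost everywhere.

Mixed distributional derivatives commute, so $D_xy=-(D_b\nabla_xV)^\top$. Apply Lemma 3.5 for fixed $(x,t)$ and integrate. We find that $D_xy$ is a Radon measure and that, for Borel sets $E$,
$$|D_xy|(E)\le\iiint\mathbf 1_E\big(x,\pi_{x,t}(q),t\big)\,|D\ell_x(q)|\,dq\,dx\,dt . \tag{3.12}$$
The right side is finite for compact $E$ by Lemma 3.4.

Now let $E$ be a Borel null set disjoint from $T$. By Fubini's theorem and (3.11), for almost every $x$ and then almost every $t$, both the slice $E_{x,t}\subset\mathbb R^m$ and the set $\{\omega(x,\cdot)=t\}$ are null. We show that $\pi_{x,t}^{-1}(E_{x,t})$ is then null as well.

If $b=\pi_{x,t}(q)\in E_{x,t}$, the response $y$ at $(x,b,t)$ is unique, so $q=b+ty$. By (3.10), $\omega(x,q)\ge t$. Apart from a null set, such points $q$ therefore lie in the union of the sets
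$$C_s:=\{q\mid\omega(x,q)>s\},\qquad s>t,\ s\in\mathbb Q.$$
Let $q,q'\in C_s$, with minimizers $y,y'$. Adding the two inequalities (3.9) gives $s|y-y'|\le|q-q'|$. By (3.10), $\pi_{x,t}(q)=q-ty$ and $\pi_{x,t}(q')=q'-ty'$. Hence
$$|\pi_{x,t}(q)-\pi_{x,t}(q')|\ge(1-t/s)\,|q-q'|.$$
Thus $\pi_{x,t}$ has a Lipschitz inverse on $\pi_{x,t}(C_s)$, and $C_s\cap\pi_{x,t}^{-1}(E_{x,t})$ is null. Inequality (3.12) now yields $|D_xy|(E)=0$. □

**Lemma 3.7 (differentiability).** *For almost every $(x,b,t)$, the point $x$ is regular.*

*Proof.* The mapping
$$\mathcal M(x,q):=\{(\lambda,y)\mid(\lambda,q)\in\partial h(x,y)\}=\partial_x\psi(x,q)\times\partial_q(-\psi)(x,q)$$
is monotone and has nonempty values on $\Omega\times\mathbb R^m$.

By (T4) and (3.11), for almost every $x$ and all but countably many $t$, the points $q$ at which $\omega(x,q)=t$ or $\mathcal M$ is not differentiable form a null set. Its image under $\pi_{x,t}$ is null. So for almost every $(x,b,t)$ the response $y$ is unique, and $q=b+ty$ satisfies $\omega(x,q)>t$ and is such that $\mathcal M$ is differentiable at $(x,q)$.

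Fix such a point and write $\mathcal M(x,q)=\{(\lambda,y)\}$. For $(\lambda',y')\in\mathcal M(x+\Delta x,q+\Delta q)$ we have
$$\begin{aligned}y'-y&=P\Delta x+H\Delta q+o(|\Delta x|+|\Delta q|),\\ \lambda'-\lambda&=P_1\Delta x+P_2\Delta q+o(|\Delta x|+|\Delta q|).\end{aligned} \tag{3.13}$$
Consider the second difference
$$\psi(x+\delta\xi,q+\delta v)-\psi(x+\delta\xi,q)-\psi(x,q+\delta v)+\psi(x,q).$$
Integration along $\xi$ evaluates it as $\delta^2\langle P_2v,\xi\rangle+o(\delta^2)$. Integration along $v$ gives $-\delta^2\langle P\xi,v\rangle+o(\delta^2)$. Hence $P_2=-P^\top$. The same argument with two directions in $q$ shows that $H$ is symmetric.

Choose $s$ with $t<s<\omega(x,q)$. By (3.9),
$$\psi(x,q+v)\ge\psi(x,q)-\langle y,v\rangle-\frac{|v|^2}{2s}.$$
By (3.13), the left side equals $\psi(x,q)-\langle y,v\rangle-\frac12\langle Hv,v\rangle+o(|v|^2)$. Thus $H\preceq s^{-1}I$, and $I-tH$ is invertible.

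Let $y'\in S(x+\Delta x,b+\Delta b,t)$, with multiplier $\lambda'$. Then (3.13) applies with $\Delta q=\Delta b+t(y'-y)$, which tends to zero by upper semicontinuity of $S$. Solving for $\Delta q$ gives
$$\Delta q=(I-tH)^{-1}(\Delta b+tP\Delta x)+o(|\Delta x|+|\Delta b|).$$
Taking $\Delta b=0$ proves (3.1) with $\nabla y(x)=(I-tH)^{-1}P$. Taking $\Delta x=0$ and $\Delta b=-c/r$ gives
$$r(\lambda'-\lambda)\to P^\top(I-tH)^{-1}c=\nabla y(x)^\top c,$$
which is (3.2). □

*Proof of Theorem 3.2.* Assertion (i) follows from Lemma 3.7 and Fubini's theorem. Assertion (ii) is Lemma 3.3.

By Lemma 3.6 and (T2), $y(\cdot,p)\in BV_{\rm loc}(\Omega;\mathbb R^m)$ for almost every $p$. Let $A$ be the density of $D_xy$ off $T$. Test the identity in (T2), restricted to the complement of $T$, against a countable dense family of functions of $x$. For almost every $p$, the restriction of $Dy(\cdot,p)$ to $\Omega\setminus T_\theta$ then equals $A(\cdot,p)\mathcal L^n$.

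The Cantor part of $Dy(\cdot,p)$ is therefore concentrated on $T_\theta$. This set is $\sigma$-finite for $\mathcal H^{n-1}$, so the Cantor part vanishes by (T1).

The selection is continuous outside $T_\theta$, and every switching point is a jump point with traces $y^\pm$ and normal $\nu$. At regular points, the approximate differential is the matrix in (3.1). Assertion (iii) now follows from (T1). □

## 4. The optimistic and pessimistic bilevel programming problems

We first derive the sensitivity of the two value functions. The essential lower and upper limits at $x$ are the limits of the essential infimum and supremum over balls shrinking to $x$.

**Theorem 4.1 (sensitivity analysis of the two-level value functions).** *Assume* (A1) *and* (A2). *There is a null set of parameters $\theta$ outside which the following assertions hold for every $F\in C^1(\mathbb R^n\times\mathbb R^m)$. Put $\Phi(x):=F(x,y(x))$.*

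(i) *At every $x\in\Omega$,*
$$\varphi_o^\theta(x)=\operatorname*{ess\,lim\,inf}_{x'\to x}\Phi(x'),\qquad\varphi_p^\theta(x)=\operatorname*{ess\,lim\,sup}_{x'\to x}\Phi(x').$$

(ii) *At each regular point, and so almost everywhere, the two functions agree and are Fréchet differentiable. Their gradient is*
$$G(x):=\nabla_xF(x,y(x))+\lim_{r\to\infty}r(\lambda_r-\lambda), \tag{4.1}$$
*where $\lambda_r$ is as in (3.2), with $c=\nabla_yF(x,y(x))$.*

(iii) *Both functions belong to $SBV_{\rm loc}(\Omega)$, and*
$$D\varphi_o^\theta=D\varphi_p^\theta=G\,\mathcal L^n+\big(F(x,y^+)-F(x,y^-)\big)\,\nu\,\mathcal H^{n-1}\llcorner T_\theta . \tag{4.2}$$

*Proof.* Discard the exceptional sets of Theorem 3.2 and of Theorem 3.1 with $X=\Omega$. Neither depends on $F$.

By upper semicontinuity of $S_\theta$, both essential limits lie in $[\varphi_o^\theta(x),\varphi_p^\theta(x)]$. Conversely, let $y\in S_\theta(x)$, and let $B$ be an open ball about $y$. The set $\{x'\mid S_\theta(x')\subset B\}$ is open, and by Theorem 3.1 it meets every neighborhood of $x$. It therefore has positive measure in each such neighborhood. Shrinking $B$ shows that $F(x,y)$ lies between the two essential limits. This proves (i).

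Assertion (ii) follows from (3.1) and (3.2). Both value functions equal $\Phi$ almost everywhere, so (iii) follows from Theorem 3.2(iii) and the chain rule in (T1). □

The comparison of the two problems needs only Theorem 3.1.

**Corollary 4.2 (pessimistic solutions are optimistic).** *Let $X\subseteq\mathbb R^n$ be arbitrary, assume* (A0), *and let $\theta$ lie outside the exceptional set of Theorem 3.1. Let $F:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be continuous.*

(i) *The functions $\varphi_o^\theta$ and $\varphi_p^\theta$ have the same infimum over every relatively open subset of $X$. Every local (global) solution of $(P_p)$ is a local (global) solution of $(P_o)$.*

(ii) *Replace $F$ by $F-\langle c,y\rangle$. For almost every $c\in\mathbb R^m$, the local (global) solutions of $(P_p)$ are exactly the local (global) solutions of $(P_o)$ at which the follower's response is unique.*

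*Proof.* Let $y$ attain $\varphi_o^\theta(x)$, and take $x_k$ from Theorem 3.1. Then $\varphi_p^\theta(x_k)\to\varphi_o^\theta(x)$. Since $\varphi_o^\theta\le\varphi_p^\theta$, the infima agree. If $\bar x$ minimizes $\varphi_p^\theta$ over a relatively open set $O$, then
$$\varphi_o^\theta(\bar x)\le\varphi_p^\theta(\bar x)=\inf_O\varphi_p^\theta=\inf_O\varphi_o^\theta .$$
This proves (i).

For each rational open ball $U$ meeting $X$, the function
$$v_U(c):=\inf\{F(x,y)-\langle c,y\rangle\mid x\in U\cap X,\ y\in S_\theta(x)\}$$
is finite and concave. For almost every $c$, all these functions are differentiable at $c$.

Let $\bar x$ be a local solution of $(P_p)$ for such a $c$, and choose $U\ni\bar x$ so that $\bar x$ is optimal on $U\cap X$. By (i), every $y\in S_\theta(\bar x)$ attains $v_U(c)$. Hence $y=-\nabla v_U(c)$, and the response is unique. The converse follows from $\varphi_o^\theta\le\varphi_p^\theta$, since equality holds wherever the response is unique. □

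We turn to optimality conditions. To each regular point attach the vector $G(x)/(1+|G(x)|)$. To each switching point with $F(x,y^+)\ne F(x,y^-)$ attach
$$\operatorname{sign}\big(F(x,y^+)-F(x,y^-)\big)\frac{\lambda^--\lambda^+}{|\lambda^--\lambda^+|}.$$
Let $\Gamma(\bar x)$ be the set of all limits of attached vectors along sequences converging to $\bar x$. For the parameters of Theorem 4.1, this set is nonempty and compact.

**Corollary 4.3 (necessary optimality condition for both problems).** *Assume* (A1) *and* (A2), *and let $\theta$ lie outside the null set of Theorem 4.1. Let $F\in C^1$, and let $X\subset\Omega$ be closed. If $\bar x$ is a local solution of $(P_o)$ or of $(P_p)$, there are $\gamma_s\in\Gamma(\bar x)$ and $v_s\ge0$, $s=1,\dots,n+1$, such that*
$$\sum_{s=1}^{n+1}v_s=1,\qquad0\in\sum_{s=1}^{n+1}v_s\gamma_s+\overline N_X(\bar x). \tag{4.3}$$

*Proof.* By Carathéodory's theorem, it suffices to show that $0\in\operatorname{co}\Gamma(\bar x)+\overline N_X(\bar x)$. Suppose this fails. Separation gives $\varepsilon>0$ and a vector $d$ in the polar of $\overline N_X(\bar x)$ with $\langle\gamma,d\rangle\le-3\varepsilon$ on $\Gamma(\bar x)$. Choose $t_k\downarrow0$ and $d_k\to d$ with $\bar x+t_kd_k\in X$.

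On a sufficiently small ball about $\bar x$, all attached vectors satisfy $\langle\gamma,d\rangle\le-2\varepsilon$. Their norms are at most one, so $\langle\gamma,d_k\rangle\le-\varepsilon$ for large $k$. By (4.2), $\langle D\Phi,d_k\rangle\le-\varepsilon\mathcal L^n$ on this ball. Hence, for large $k$,
$$\Phi(x+t_kd_k)\le\Phi(x)-\varepsilon t_k\quad\text{for almost every }x\text{ near }\bar x .$$
Take essential lower and upper limits as $x\to\bar x$, and use Theorem 4.1(i). Both value functions are smaller at $\bar x+t_kd_k$ than at $\bar x$, by at least $\varepsilon t_k$. This contradicts local optimality. □

**Remark 4.4 (comparison with previous work).** Let $\theta$ be as in Theorem 4.1.

(i) By Theorem 4.1(i), $\varphi_o^\theta$ is continuous on an open set exactly when it equals $\varphi_p^\theta$ there. So the Lipschitz continuity obtained in [22, Theorem 3.2] can occur only where the two formulations agree. In that case the surface term in (4.2) vanishes, and (4.3) is equivalent to Clarke's condition $0\in\overline\partial\varphi_o^\theta(\bar x)+\overline N_X(\bar x)$.

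(ii) The upper estimates in [22, Theorems 3.2 and 3.3] contain differences of lower-level multipliers scaled by a finite number $r$. Formula (4.1) is an equality involving the limit of such differences.

(iii) Averaging the gradients $G$ against a smooth density does not in general give the gradient of the averaged objective. By (4.2), the error is exactly the integral of the surface term against that density.

(iv) Our results concern almost every $\theta$, and so include arbitrarily small perturbations with $\tau>0$. They say nothing about $\theta=0$. Condition (4.3) is only necessary, and it is expressed through limits of multipliers at nearby points.

The final examples have $n=m=1$.

**Example 4.5 (the quadratic term is needed).** Let $\Omega=(-1,2)$, $K(x)=Y=[0,1]$, $\tau=0$ and $|b|<1$.

For $f=-xy$ and $F=(2y-1)^2$, we have $\varphi_p^\theta\equiv1$ but $\varphi_o^\theta(-b)=0$. Thus Theorem 4.1(i) and Corollary 4.2(i) fail for every such $b$.

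Next, let $C$ be the Cantor function, extended by constants to $\mathbb R$. Let $k$ be the primitive on $[0,1]$ of its generalized inverse, and take $f=k(y)-xy$ and $F=y$. Assumptions (A1) and (A2) hold, and the unique response is $C(x+b)$. Its derivative is a nonzero Cantor measure, so (4.2) fails for every such $b$.

**Example 4.6 (weak convexity cannot be replaced by $C^{1,\alpha}$ regularity).** Let $\Omega=(-1,1)$, $K(x)=Y=[-1,1]$ and $F=y$. Put
$$\varepsilon_k=2^{-k},\qquad\eta_k=k^2\varepsilon_k,\qquad N_k=\lfloor2^k/k^2\rfloor .$$
For $k\ge k_0$, with $k_0$ large, choose disjoint intervals $I_k=[a_k,a_k+2\pi N_k\varepsilon_k]\subset(0,\frac12)$. Let $\chi_k(x)=\sin^3((x-a_k)/\varepsilon_k)$ on $I_k$ and $\chi_k=0$ elsewhere, and define
$$f(x,y):=\tfrac12y^2+\sum_{k\ge k_0}k\,\eta_k^2\,\chi_k(x)\cos(y/\eta_k).$$
The $k$-th term has gradient $O(k^5\varepsilon_k)$ and Hessian $O(k^5)$. Hence $f\in C^{1,\alpha}$ for every $\alpha<1$.

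Let $|b|,|\tau|\le\frac14$, and let $x$ satisfy $\chi_k(x)=\pm1$. Within distance $\pi\eta_k$ of $b/(1+\tau)$ there is a point $y$ with $\pm\cos(y/\eta_k)=-1$. Comparison with this point shows that every best response satisfies
$$\pm\cos(y/\eta_k)\le-1+7/k .$$
For large $k$, the bound $\pm\cos(y/\eta_k)<-\frac12$ therefore holds on a neighborhood of $x$. The response thus moves by at least $\eta_k$ between consecutive such neighborhoods. Its essential variation on $I_k$ is at least $(2N_k-1)\eta_k$, which tends to $2$. So neither value function is locally of bounded variation, for any of these $\theta$.

**Example 4.7 (the error bound is needed).** Let $\Omega=(-1,1)$, $Y=[0,1]$, $f=-y$, $F=y$ and $g=a(x)y$. Here $a\ge0$ is a $C^\infty$ function on $\mathbb R$ whose zero set consists of $0$ and infinitely many disjoint nondegenerate closed intervals converging to $0$. Assumption (A1) holds. For $|b|+|\tau|<1$, the response is $1$ on the zero set of $a$ and $0$ elsewhere. Again, the value functions are not locally of bounded variation.
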